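# A Short Proof of the Consistency of Threshold-Based Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many ordinal regression methods minimize a weighted sum of binary losses over ordered thresholds. Pedregosa, Bach and Gramfort showed that suitable weights make this surrogate consistent for any V-shaped loss. We prove their theorem with one directional derivative and a telescoping sum, without Lagrange multipliers, auxiliary lemmas or symmetry of the loss. Consistency here means that every minimizer of the surrogate risk is Bayes optimal. We also settle the stronger reading of the theorem, which concerns minimizing sequences. That reading is false in general, and for the threshold prediction rule we determine exactly the distributions for which it holds.

## 1 Introduction

Ratings, grades and stages of a disease are labels that come with an order, and predicting them is the task of *ordinal regression*. The *threshold-based approach* cuts the real line into one interval per label and returns the label whose interval contains a learned score. The score and thresholds are fitted by minimizing a convex *surrogate* of the loss of interest, so one must ask whether this leads to optimal predictions.

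The main theorem of Pedregosa, Bach and Gramfort [10, Result 2] gives a positive answer for every V-shaped loss, when the thresholds may depend on the input. It covers the "all threshold" and "immediate threshold" surrogates built from the hinge, logistic or exponential loss. Their proof starts from an optimal label and locates the surrogate minimizer through the KKT conditions. We start instead from the *predicted* label. Its interval is nonempty, so the thresholds on either side have room to move into it, and that move compares the predicted label with any other.

The word "consistent" has two readings in [10]. The argument given there concerns exact minimizers (*Fisher consistency*), and this is the definition adopted in the journal version [11]. The definition printed in [10] concerns minimizing sequences (*calibration*). We treat both.

Our contribution is to (**Result 1**) give a short proof of the theorem on exact minimizers in full generality, (**Result 2**) show that the threshold rule is calibrated at a distribution exactly when the optimal labels are almost surely consecutive, and (**Result 3**) show that, with a free choice of prediction rule, calibration holds for all V-shaped losses exactly when the binary loss is affine near zero. The proof of Result 1 is independent of the other two.

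**Notation.** We write $[k]=\{1,\dots,k\}$, and $\Delta_k$ for the set of probability vectors on $[k]$. The left and right derivatives of a convex function are denoted $D^-$ and $D^+$. Both are nondecreasing, and both are continuous at any point where the function is differentiable.

## 2 Problem Setting

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times[k]$, and let $\boldsymbol\eta(X)\in\Delta_k$ be the conditional distribution of $Y$. Predicting $j$ when the label is $y$ costs $\ell(y,j)\ge0$. The loss is *V-shaped* [7] if

$$\ell(y,i+1)\le\ell(y,i)\ \text{ for } i<y,\qquad \ell(y,i+1)\ge\ell(y,i)\ \text{ for } i\ge y.$$

Its weights are $\Lambda_{y,i}=|\ell(y,i+1)-\ell(y,i)|$. (The signs in these definitions are misprinted in [10]. We use the ones required by its examples and its Equations (10) and (11).)

A score $f$ and thresholds $\theta_1\le\dots\le\theta_{k-1}$ enter the method only through $g_i=\theta_i-f$. We therefore work on

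$$\mathcal S=\{\mathbf g\in\mathbb R^{k-1}: g_1\le\dots\le g_{k-1}\},$$

with the convention $g_0=-\infty$, $g_k=+\infty$. The threshold prediction rule is

$$\operatorname{pred}(\mathbf g)=s\iff g_{s-1}\le0<g_s. \tag{1}$$

Throughout, $\ell$ is V-shaped and $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at zero, with $c:=-\phi'(0)>0$. The *sum-of-loss* surrogate is

$$\Psi(y,\mathbf g)=\sum_{i=1}^{y-1}\Lambda_{y,i}\,\phi(-g_i)+\sum_{i=y}^{k-1}\Lambda_{y,i}\,\phi(g_i). \tag{2}$$

For $\mathbf p\in\Delta_k$, the conditional risks are

$$L(j)=\sum_y p_y\,\ell(y,j),\qquad A(\mathbf g)=\sum_y p_y\,\Psi(y,\mathbf g),$$

with infima $L^*$ over $[k]$ and $A^*$ over $\mathcal S$. A minimizer of $L$ is a *Bayes label*.

For measurable $h:\mathcal X\to[k]$ and $\mathbf g:\mathcal X\to\mathcal S$, let $\mathcal E_\ell(h)$ and $\mathcal E_\Psi(\mathbf g)$ be the amounts by which $\mathbb E\,\ell(Y,h(X))$ and $\mathbb E\,\Psi(Y,\mathbf g(X))$ exceed their infima over all such functions. This is the free-threshold setting of [10]. With $\mathbf p=\boldsymbol\eta(X)$ we have

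$$\mathcal E_\ell(h)=\mathbb E\,[L(h(X))-L^*],\qquad \mathcal E_\Psi(\mathbf g)=\mathbb E\,[A(\mathbf g(X))-A^*]. \tag{3}$$

Indeed, the pointwise infima can be approached measurably. For $L$, take the smallest Bayes label. For the continuous function $A$, take the first term of a fixed dense sequence in $\mathcal S$ whose value is below $A^*+\varepsilon$.

**Related work.** The case $k=2$ is due to Bartlett, Jordan and McAuliffe [2]. The weights $\Lambda$, and the telescoping they permit, come from Li and Lin's reduction to binary classification [7]. The journal version [11] studies the construction under the name "generalized all threshold". Our step-by-step comparison is with the proof in [10]; we have not checked the corresponding proof in [11].

Shifting a block of coordinates is a classical device in isotonic regression [1]. The closest statements we know are the optimality conditions of Mösching and Dümbgen [8, Proposition 4.2] and the description of isotonic solutions by their level sets in Jordan, Mühlemann and Ziegel [5]. We apply this device at the gap supplied by (1).

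Calibration for general losses was developed by Ramaswamy and Agarwal [9]. Khurana et al. [6] showed that correct behavior at exact minimizers need not give calibration under any prediction rule, and our counterexample follows the pattern of theirs. For polyhedral surrogates it does give calibration under some rule [3], with a linear risk bound [4]. Result 3 provides an explicit rule and constant for (2). None of these results is used in our proofs.

## 3 Consistency and Calibration of the Surrogate Loss

We first state the two notions and then treat them in turn.

**Definition (Fisher consistency [11]).** $\Psi$ is *consistent* with respect to $\ell$ if, for every $P$, $\mathcal E_\Psi(\mathbf g)=0$ implies $\mathcal E_\ell(\operatorname{pred}\circ\mathbf g)=0$.

**Definition (Calibration [9, 10]).** A rule $\pi:\mathcal S\to[k]$ is *calibrated at $P$* if $\mathcal E_\Psi(\mathbf g_n)\to0$ implies $\mathcal E_\ell(\pi\circ\mathbf g_n)\to0$. The surrogate is *calibrated* if one rule is calibrated at every $P$.

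The implication in the second definition is equivalent to its $\varepsilon$–$\delta$ form, so it also covers random sequences converging in probability.

### 3.1 Consistency in the sum-of-loss approach

This is the main theorem of [10].

**Result 1.** *Let $\ell$ be V-shaped, and let $\phi$ be convex and differentiable at zero with $\phi'(0)<0$. For every $\mathbf p\in\Delta_k$, every minimizer of $A$ over $\mathcal S$ predicts a Bayes label. Hence $\Psi$ is consistent with respect to $\ell$.*

*Proof.* Collecting the terms of (2) by coordinate gives $A(\mathbf g)=\sum_iF_i(g_i)$, where

$$F_i(x)=\sum_{y\le i}p_y\Lambda_{y,i}\,\phi(x)+\sum_{y>i}p_y\Lambda_{y,i}\,\phi(-x)$$

is convex. The difference $\ell(y,i+1)-\ell(y,i)$ equals $\Lambda_{y,i}$ for $y\le i$ and $-\Lambda_{y,i}$ for $y>i$, so

$$F_i'(0)=c\,\big(L(i)-L(i+1)\big). \tag{4}$$

Let $\mathbf g$ minimize $A$, let $s=\operatorname{pred}(\mathbf g)$, and let $r$ be any other label. If $r<s$, add $t$ to $g_r,\dots,g_{s-1}$, which are nonpositive. If $r>s$, subtract $t$ from $g_s,\dots,g_{r-1}$, which are positive. Since $g_{s-1}<g_s$, the vector stays in $\mathcal S$ for small $t>0$, so the derivative of $A$ along this move is nonnegative. By convexity and (4), in the two cases respectively,

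$$
\begin{aligned}
0&\le\ \ \sum_{i=r}^{s-1}D^+F_i(g_i)\ \le\ \ \sum_{i=r}^{s-1}F_i'(0)=c\,\big(L(r)-L(s)\big),\\
0&\le-\sum_{i=s}^{r-1}D^-F_i(g_i)\le-\sum_{i=s}^{r-1}F_i'(0)=c\,\big(L(r)-L(s)\big).
\end{aligned}
$$

Thus $s$ is a Bayes label, and consistency follows from (3). $\square$

The proof in [10] works next to a Bayes label, where the order constraints may be active. It therefore needs multipliers, complementary slackness, maximal runs of positive multipliers, an inductive lemma on partial sums and a separate treatment of ties. Here the only constraint that could obstruct the move is $g_{s-1}\le g_s$, which is strict by (1), so none of these steps arises. The same proof covers the convention $g_{s-1}<0\le g_s$ of [11].

### 3.2 Calibration of the threshold rule

The last step in [10] passes from exact minimizers to calibration. This requires wrong predictions to have surrogate risk bounded away from the optimum, which can fail. To see when it holds, we make the move of Result 1 with a finite step.

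Call $I_j=[g_{j-1},g_j)\cap\mathbb R$ the *cell* of label $j$. The $k$ cells partition the line, and the cell of $\operatorname{pred}(\mathbf g)$ contains zero. For $T>0$ put

$$\omega(T)=\big(D^-\phi(T)-D^+\phi(-T)\big)\max_y\sum_i\Lambda_{y,i}.$$

Then $\omega(T)\to0$ as $T\downarrow0$, and $\omega(T)=0$ if $\phi$ is affine on $[-T,T]$.

**Lemma 1.** *Let $\mathbf p\in\Delta_k$ and $\mathbf g\in\mathcal S$. If $I_j\cap[-T,T]$ has length at least $t>0$, then*

$$c\,\big(L(j)-L^*\big)\le\frac{A(\mathbf g)-A^*}{t}+\omega(T).$$

**Result 2.** *The rule $\operatorname{pred}$ is calibrated at $P$ if and only if the Bayes labels at $\boldsymbol\eta(X)$ almost surely form a set of consecutive integers.*

Both proofs are in the appendix. The condition holds for every V-shaped loss when the Bayes label is almost surely unique. It holds for every $P$ when each $\ell(y,\cdot)$ is convex, because $L$ is then convex. This includes the absolute and squared errors.

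### 3.3 Calibration with other prediction rules

The definition of calibration leaves the rule free, so a failure of $\operatorname{pred}$ might be repairable. Let $\operatorname{pred}_T(\mathbf g)$ be the smallest label whose cell has the longest intersection with $[-T,T]$.

**Result 3.** *(a) If $\phi$ is affine on $[-T,T]$ for some $T>0$, then $\Psi$ is calibrated for every V-shaped loss, and*

$$\mathcal E_\ell(\operatorname{pred}_T\circ\mathbf g)\le\frac{k}{2cT}\,\mathcal E_\Psi(\mathbf g).$$

*(b) Otherwise, for $k=3$ and the zero-one loss, no prediction rule makes $\Psi$ calibrated.*

*Proof.* (a) The longest intersection has length at least $2T/k$. Apply Lemma 1 with $t=2T/k$ and take expectations.

(b) Let $\mathcal X$ be a single point. For $\mathbf p=(a,b,a)$,

$$A(\mathbf g)=H(-g_1)+H(g_2),\qquad H(x)=a\,\phi(-x)+b\,\phi(x).$$

Put $\mathbf g^\delta=(-\delta,\delta)$, $\alpha=-D^-\phi(\delta)$ and $\beta=-D^+\phi(-\delta)$. For small $\delta>0$ we have $0<\alpha<\beta$, since $\phi'(0)<0$ and $\phi$ is not affine on $[-\delta,\delta]$.

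First take $\mathbf p$ proportional to $(\alpha,\beta,\alpha)$. Then $D^-H(\delta)=a\beta-b\alpha=0$, so $\mathbf g^\delta$ minimizes $A$. The only Bayes label is $2$. A rule calibrated at every $P$ must therefore predict $2$ at $\mathbf g^\delta$, for all small $\delta$.

Now take $\mathbf p=(\tfrac25,\tfrac15,\tfrac25)$. Then $H'(0)=c/5$, so convexity gives

$$A(\mathbf g)\ge A(\mathbf 0)+\tfrac c5\,(g_2-g_1)\ge A(\mathbf 0)\qquad\text{for all }\mathbf g\in\mathcal S.$$

Hence $A(\mathbf g^\delta)\to A^*$ as $\delta\downarrow0$, while the prediction $2$ has excess risk $1/5$. $\square$

Part (b) also excludes rules that see $\boldsymbol\theta$ and $f$ separately: take $f=0$. The hinge loss falls under (a), with $c=T=1$. The logistic and exponential losses fall under (b), so their immediate threshold surrogates on three labels are consistent but not calibrated.

## 4 Conclusion and Future Work

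The consistency of the sum-of-loss surrogate rests on two facts: its derivatives at zero telescope to differences of target risks, and the predicted label always has a nonempty cell. The stronger statement about minimizing sequences is false in general. For the threshold rule, its only obstruction is a suboptimal label lying between two optimal ones.

All of this concerns free thresholds. When thresholds are shared across inputs, a block cannot be moved at one input alone. It would be useful to know for which distributions the argument can be adapted to that setting.

## 5 Appendix

**Proof of Lemma 1.** Put

$$w_i=D^-F_i(T)-D^+F_i(-T)=\big(D^-\phi(T)-D^+\phi(-T)\big)\sum_yp_y\Lambda_{y,i}.$$

Then $w_i\ge0$ and $\sum_iw_i\le\omega(T)$. By convexity, chords of $F_i$ have slope at most $F_i'(0)+w_i$ on $(-\infty,T]$, and at least $F_i'(0)-w_i$ on $[-T,\infty)$. The hypothesis says that

$$\min(g_j,T)-\max(g_{j-1},-T)\ge t.$$

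Let $r$ be a Bayes label. The case $r=j$ is trivial. If $r<j$, add $t$ to $g_r,\dots,g_{j-1}$; these coordinates remain at most $\min(g_j,T)$. If $r>j$, subtract $t$ from $g_j,\dots,g_{r-1}$; they remain at least $\max(g_{j-1},-T)$. In both cases the new vector $\mathbf g'$ lies in $\mathcal S$, and the slope bounds together with (4) give

$$A^*\le A(\mathbf g')\le A(\mathbf g)+tc\,\big(L(r)-L(j)\big)+t\,\omega(T).$$

Rearranging proves the claim. $\square$

**Proof of Result 2, sufficiency.** Fix $T>0$ and an input $x$ at which the Bayes labels are consecutive. Let $\gamma(x)$ be the smallest positive value of $L(j)-L^*$ at $\boldsymbol\eta(x)$, or $+\infty$ if there is none.

Some cell $I_{j^-}$ meets $[-T,0)$ in length at least $T/k$, and some cell $I_{j^+}$ meets $[0,T)$ in length at least $T/k$. These labels satisfy $j^-\le\operatorname{pred}(\mathbf g(x))\le j^+$. If the prediction is not a Bayes label, then at least one of $j^-,j^+$ is not a Bayes label either, and Lemma 1 gives

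$$c\,\gamma(x)\le\frac kT\big(A(\mathbf g(x))-A^*\big)+\omega(T).$$

By Markov's inequality, for every $\gamma_0>0$,

$$P\big(\operatorname{pred}(\mathbf g(X))\text{ is not a Bayes label}\big)\le P\big(\gamma(X)<\gamma_0\big)+\frac{(k/T)\,\mathcal E_\Psi(\mathbf g)+\omega(T)}{c\,\gamma_0}.$$

Apply this to a sequence with $\mathcal E_\Psi(\mathbf g_n)\to0$. Let $n\to\infty$, then $T\downarrow0$, then $\gamma_0\downarrow0$. Since $\gamma>0$ everywhere, the probability on the left tends to zero. As $\ell$ is bounded, $\mathcal E_\ell(\operatorname{pred}\circ\mathbf g_n)\to0$. $\square$

**Proof of Result 2, necessity.** Suppose the condition fails. There are finitely many triples of labels, so there exist $a<s<b$ and a set $E\subseteq\mathcal X$ of positive probability on which $a$ and $b$ are Bayes labels and $s$ is not.

Fix $x\in E$ and $\mathbf g\in\mathcal S$, and define $\hat{\mathbf g}\in\mathcal S$ by

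$$\hat g_i=\begin{cases}\min(g_i,0)&\text{if } i<a,\\ 0&\text{if } a\le i<b,\\ \max(g_i,0)&\text{if } i\ge b.\end{cases}$$

Each $\hat g_i$ is either $g_i$ or $0$, so the tangent inequality at zero gives

$$A(\mathbf g)-A(\hat{\mathbf g})\ge\sum_iF_i'(0)(g_i-\hat g_i)=\int_0^\infty\Big(\sum_{i<b,\ g_i>t}F_i'(0)-\sum_{i\ge a,\ g_i<-t}F_i'(0)\Big)\,dt.$$

Because $\mathbf g$ is ordered, the two index sets have the form $\{j,\dots,b-1\}$ and $\{a,\dots,j'-1\}$, possibly empty. By (4), the integrand equals

$$c\,\big(L(j)-L(b)\big)+c\,\big(L(j')-L(a)\big)\ge0.$$

Hence $A(\hat{\mathbf g})\le A(\mathbf g)$. Now subtract $1/m$ from the coordinates $i<s$ of $\hat{\mathbf g}$ and add $1/m$ to the others. The resulting vector is ordered, and it predicts $s$ because $\hat g_{s-1}=\hat g_s=0$. Its surrogate risk tends to $A(\hat{\mathbf g})$ as $m\to\infty$.

Finally, take a measurable $\mathbf g$ with $\mathcal E_\Psi(\mathbf g)\le\varepsilon$. Modify it in this way at each $x\in E$, using the least positive integer $m$ for which $A$ increases by at most $\varepsilon$. The new function is measurable and has excess surrogate risk at most $2\varepsilon$. Its excess $\ell$-risk is at least $\mathbb E[\mathbf 1_E(X)\,(L(s)-L^*)]$, a positive number independent of $\varepsilon$. So $\operatorname{pred}$ is not calibrated at $P$. $\square$
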